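# Optimal Approximation Operators for Approximate Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate Value Iteration, $V_{n+1}=\mathcal A\mathcal TV_n$, reduces a Markov Decision Problem to repeated calls to a supervised learner $\mathcal A$. We determine how close the best possible learner can bring it to the best $L_p$ approximation of the optimal value function. There are three regimes, depending on $p$, the discount factor and the concentrability of the sampling distribution. In the first, $L_p$ regression is optimal among all learners, and we give the exact constant. In the second, every learner loses a power of the number of states, and the exact exponent is reached by regression in a different norm. In the third, no learner is consistent, even when the optimal value function is representable.

## 1 Introduction

**Approximate Value Iteration** (AVI) solves a *Markov Decision Problem* (MDP) by computing

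$$V_{n+1}=\mathcal A\mathcal TV_n. \tag{1}$$

Here $\mathcal T$ is the Bellman operator, and $\mathcal A$ is a supervised learner with values in a class $\mathcal F$. Munos (2004) bounds the performance of (1) by the weighted $L_1$ or $L_2$-norms of the errors $\mathcal TV_n-V_{n+1}$. He recommends measuring performance in the norm that the learner minimizes.

In that analysis $\mathcal A$ is a black box. We treat it as the unknown. *Among all maps $\mathcal A$ into $\mathcal F$, which one brings AVI closest to the best $L_p$ approximation of the optimal value function, and how close does it get?* The competitors need not be linear or continuous, and need not minimize a loss.

Theorem 2, our main result, answers this question for linear classes. For example, take a Markov chain on $N$ states whose stationary distribution is uniform, sample from that distribution, let $\gamma\approx0.913$, and measure the error in $L_1$. In the worst case every learner loses a factor $N^{1/3-o(1)}$, and $O(\log N)$ features suffice to force this. The loss $|t|^{s}$ approaches the exponent $1/3$ as $s$ decreases to $3/2$.

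Let $X$ be a set of $N$ states, with finitely many actions and a discount factor $\gamma\in(0,1)$. A policy $\pi$ has transition matrix $P^\pi$ and expected reward vector $r^\pi$. Its value function $V^\pi$ is the fixed point of $\mathcal T^\pi V=r^\pi+\gamma P^\pi V$. We put $\mathcal TV=\max_\pi\mathcal T^\pi V$ and write $V^*$ for the fixed point of $\mathcal T$. A policy is *greedy* w.r.t. $V$ if $\mathcal T^\pi V=\mathcal TV$.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 gives one-step bounds, Section 5 the theorems, and Section 6 their consequences for variants of AVI. The proofs are collected in the Appendix.

For a distribution $\rho$ with full support, $\|u\|_{p,\rho}=(\sum_x\rho(x)|u(x)|^p)^{1/p}$, with the maximum norm for $p=\infty$. We write $d_{p,\rho}(u,\mathcal F)=\inf_{f\in\mathcal F}\|u-f\|_{p,\rho}$, and omit $\rho$ when it is uniform. Throughout, $p\in[1,\infty]$ and $1/p+1/q=1$.

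## 2 Approximation results in $L_2$-norm

The bounds of Munos (2004, 2007) and Munos and Szepesvári (2008) require every backed-up function $\mathcal TV_n$ to be well approximated. Bounds that involve only the approximation error of $V^*$ are classical for least squares. If there is one action, $\rho$ is stationary and $\mathcal F$ is linear, then (Tsitsiklis & Van Roy, 1997, 1999)

$$\lim_{n\to\infty}\|V^*-V_n\|_{2,\rho}\le\frac{d_{2,\rho}(V^*,\mathcal F)}{\sqrt{1-\gamma^2}}. \tag{2}$$

The underlying contraction extends to distributions with restarts and to convex classes (Hallak et al., 2016; van der Laan & Kallus, 2026). It does not extend to $p\ne2$, where best approximation can expand distances (see Yang et al., 2026).

Mou et al. (2023) obtain optimal approximation factors in Hilbert norms, and Amortila et al. (2023) do so in $L_2$ and $L_\infty$, up to constants. Their lower bounds come from limited samples, unsampled states or aliasing. Ours hold with exact backups at every state. Hutter et al. (2019) characterize the features for which a family of linear projection methods converges on every chain, with no concentrability constraint. We know of no earlier lower bound for arbitrary learners under such a constraint.

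## 3 Approximation operators

We use the one-step case of the inequality in Hypothesis 1 of Munos (2004).

**Hypothesis H** *For a given $h\ge1$, every policy $\pi$ satisfies $\rho P^\pi\le h\rho$.*

Suppose there is one action. Then $h=1$ means that $\rho$ is stationary. For $h>1$, the hypothesis says that $\rho$ is one of Munos's restart distributions $(1-\lambda)\mu(I-\lambda P)^{-1}$ with $\lambda=1/h$, as one sees by taking $\mu=(\rho-\lambda\rho P)/(1-\lambda)$.

An **approximation operator** for $\mathcal F$ is any map $\mathcal A:\mathbb R^N\to\mathcal F$. It may depend on $\mathcal F,\rho,p,\gamma$ and $h$, but it sees the MDP only through its input.

Take $\rho$ uniform. We say that $\mathcal A$ has **factor** $R<\infty$ if, for every MDP satisfying Hypothesis H and every $V_0\in\mathcal F$,

$$\limsup_{n\to\infty}\|V^*-V_n\|_p\le R\;d_p(V^*,\mathcal F). \tag{3}$$

The **optimal factor** $R_N(p)$ is the infimum of the $R$ such that every linear subspace $\mathcal F\subset\mathbb R^N$ has an operator with factor $R$. It is $+\infty$ if there is no such $R$.

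We define $R_N^{\rm pol}(p)$ in the same way, with $V^{\pi_n}$ in place of $V_n$ in (3), for arbitrary policies $\pi_n$ greedy w.r.t. $V_n$.

## 4 One-step bounds

Let $C_p$ be the least constant such that $\|\xi-\mathbb E\xi\|_p\le C_p\|\xi\|_p$ for all random variables $\xi$. We use the following facts (Franchetti, 1990; see Shargorodsky & Sharia, 2023, Section 1). For $1<p<\infty$,

$$C_p=\max_{0<a<1}\big(a^{p-1}+(1-a)^{p-1}\big)^{1/p}\big(a^{q-1}+(1-a)^{q-1}\big)^{1/q}. \tag{4}$$

Thus $C_p=C_q$ and $C_2=1$. Also $C_1=C_\infty=2$, and these are the limits of (4). Two-valued variables approach the constant for every $p$. Numerically, $C_3=1.0957\ldots$ and $C_4=1.2115\ldots$

Define

$$\beta_p=\gamma h^{1/p},\qquad k_p(\beta)=\inf_{\mathbb E\xi=1}\big(\|\xi\|_q-\beta\|\xi-1\|_q\big), \tag{5}$$

where $\xi$ takes finitely many values.

**Lemma 1**

1. *$\log C_p$ is a continuous convex function of $1/p\in[0,1]$, and $C_p=1+O((p-2)^2)$ near $p=2$.*
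2. *On $(0,1/C_p)$, $k_p$ is continuous and $k_p(\beta)\ge1-\beta C_p$. For $\beta\ge1/C_p$, $k_p(\beta)\le0$.*
3. *For $\beta\le1$, $k_2(\beta)=\sqrt{1-\beta^2}$. For $\beta\le1/2$, $k_1(\beta)=k_\infty(\beta)=1-2\beta$.*

The next lemma says that best approximation can move a point away from $V$ by a large ratio only when $V$ is far from $\mathcal F$.

**Lemma 2** *Let $v$ be a best $L_{p,\rho}$ approximation of $u$ in a closed convex set $\mathcal F$, and let $0<\beta<1/C_p$. If $\|V-u\|_{p,\rho}<\beta\|V-v\|_{p,\rho}$, then*

$$k_p(\beta)\,\|V-v\|_{p,\rho}\le d_{p,\rho}(V,\mathcal F).$$

For the lower bounds we look for a single regression problem to which every answer is wrong. Call a subspace $\mathcal F$ **$\delta$-deceptive** if there is $U\notin\mathcal F$ with the following property. For every $V\in\mathcal F$, some one-action MDP satisfies Hypothesis H with uniform $\rho$ and

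$$\mathcal TV=U,\qquad d_p(V^*,\mathcal F)\le\delta\,\|V^*-V\|_p. \tag{6}$$

**Lemma 3** *If $\mathbb R^N$ has a $\delta$-deceptive subspace, then $R_N(p)\ge1/\delta$, where $1/0=\infty$.*

## 5 Approximation results in $L_p$-norms

Define the **window** of exponents and the **critical discount factor** by

$$W=\{s\in[1,\infty]:\gamma h^{1/s}C_s<1\},\qquad \gamma^*(h)=\max_{1\le s\le\infty}\frac1{h^{1/s}C_s}.$$

By Lemma 1, $W$ is an interval. It is nonempty exactly when $\gamma<\gamma^*(h)$.

**Theorem 1** *Assume Hypothesis H and let $p\in W$. Let $\mathcal A$ return a best $L_{p,\rho}$ approximation in a nonempty closed convex set $\mathcal F$. Then*

$$\limsup_{n\to\infty}\|V^*-V_n\|_{p,\rho}\le\frac{d_{p,\rho}(V^*,\mathcal F)}{k_p(\beta_p)}. \tag{7}$$

*The same bound, multiplied by $2\beta_p/(1-\beta_p)$, holds for $V^*-V^{\pi_n}$.*

For $p=2$ and $h=1$ this is the bound (2). The appearance of $C_p$ is to be expected, since it is a classical constant for projections in $L_p$. The point of the next theorem is that no other learner improves on these regressions, inside or outside the window.

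**Theorem 2** *Fix $\gamma\in(0,1)$, $h\ge1$ and $p\in[1,\infty]$.*

*(i) If $p\in W$, then $R_N(p)\le1/k_p(\beta_p)$ for all $N$, and*

$$\lim_{N\to\infty}R_N(p)=\frac1{k_p(\beta_p)}.$$

*(ii) If $W\neq\emptyset$ and $p\notin W$, then $R_N(p)\to\infty$, and*

$$R_N(p)=N^{\alpha+o(1)},\qquad \alpha=\inf_{s\in W}\Big|\frac1p-\frac1s\Big|. \tag{8}$$

*(iii) If $\gamma>\gamma^*(h)$, then $R_N(p)=\infty$ for all large $N$. More precisely, there is a subspace $\mathcal F$ such that, for every $\mathcal A$, some MDP satisfying Hypothesis H has $V^*\in\mathcal F$ while $\mathcal{AT}$ has a fixed point $V\ne V^*$.*

*All the lower bounds come from deceptive subspaces that contain the constants and have dimension $O(\log N)$.*

When $h=1$, every $P^\pi$ is doubly stochastic. This forces all actions at a state to have the same transitions, so greedy policies are optimal. In every other case the three regimes carry over to the performance of the policies.

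**Theorem 3** *Let $h>1$. Then $R_N^{\rm pol}(p)$ is bounded in case (i), equals $N^{\alpha+o(1)}$ in case (ii), and is infinite for large $N$ in case (iii).*

### 5.1 Which loss should the learner minimize?

If the exponent $p$ of interest lies in $W$, the learner should minimize $|t|^p$. Otherwise it should minimize $|t|^s$, with $s$ just inside the nearest end of $W$. Reweighting, regularization, and Huber or $\epsilon$-insensitive losses cannot improve the constant in (i) or the exponent in (ii).

Take $h=1$, so that all the coefficients $h(m)$ of Munos (2004) equal one. For $p=1$ or $p=\infty$ we obtain:

| $\gamma$ | window $W$ | optimal factor |
|---|---|---|
| $<1/2$ | $[1,\infty]$ | $1/(1-2\gamma)-o(1)$ |
| $1/C_4\approx0.825$ | $(4/3,\,4)$ | $N^{1/4+o(1)}$ |
| $1/C_3\approx0.913$ | $(3/2,\,3)$ | $N^{1/3+o(1)}$ |
| $\to1$ | shrinks to $\{2\}$ | exponent $\to1/2$ |

So $p=2$ is the only exponent for which some learner has a factor independent of $N$ at every discount factor. This is compatible with Munos's $L_1$ bound. On our instances the errors $\mathcal TV_n-V_{n+1}$ are themselves much larger than $d_1(V^*,\mathcal F)$.

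When $h>1$, least squares is never the most stable learner. It can diverge as soon as $\gamma>h^{-1/2}$, by an example of a familiar type. Take the cycle $0\to1\to\dots\to N-1\to0$ with zero rewards and $\rho(x)\propto h^{-x}$, and the single feature $t^x$ with $1/\gamma<t<\sqrt h$. Each iteration multiplies the coefficient by a number that tends to $\gamma t>1$ as $N\to\infty$.

On the other hand, Lemma 1 gives $\gamma^*(h)>h^{-1/2}$. For $h=4$, least squares can diverge for any $\gamma>0.5$, while $L_4$ regression satisfies (7) for all $\gamma\le0.58$.

### 5.2 Illustration on a six-state MDP

Let $X=\{1,2,3\}\times\{+,-\}$, $h=3$ and $\gamma\ge3/4$. Write $u^o(i)=\frac12(u(i,+)-u(i,-))$, and let $\mathcal F=\{u:\sum_iu^o(i)=0\}$.

Give the learner any $U$ with $\sum_iU^o(i)=1$, and let $V$ be its answer. The entries of $z=(U-V)^o$ sum to one, so after relabeling $z_1\ge1/3$. Put $t=1/(\gamma(1+z_1))\le1$ and define a chain as follows.

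- With probability $t$, the state $(1,\pm)$ stays put, while $(2,\pm)$ and $(3,\pm)$ jump to $(1,\mp)$.
- With probability $1-t$, the next state is uniform.

The column sums are at most 3. Choose the rewards so that $\mathcal TV=U$. Then $V$ is a fixed point of AVI, and the Bellman equation gives

$$(V^*-V)^o=(z_1+1,\;z_2-1,\;z_3-1).$$

These entries sum to zero. Hence $V^*\in\mathcal F$, yet AVI remains at $V\ne V^*$.

The general construction superposes such blocks at $O(\log N)$ scales and lets the chain move between scales. This is what allows $h$ to be as small as 1, and it is what makes the bounds sharp.

## 6 Practical algorithms

### 6.1 Variants covered by the lower bounds

Definition (3) allows any $V_0$, but the usual learners also fail from $V_0=0$. Suppose that $\mathcal A(u+f)=\mathcal Au+f$ for all $f\in\mathcal F$. This holds for every linear projection onto $\mathcal F$, and for every unique minimizer of a loss of the residual. With $V=\mathcal AU$, replace the rewards in (6) by $U-V$. Then AVI started at 0 stays at 0, with the same error ratio.

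The lower bounds are obtained at a fixed point. They therefore also apply to damped updates, momentum, and any other modification that preserves the fixed points of $\mathcal{AT}$.

### 6.2 Variants that escape them

One way out is to apply $m$ backups before each call to the learner. Suppose that $\rho P^{\pi_1}\cdots P^{\pi_m}\le h(m)\rho$ for all sequences of policies. The proof of (7) then applies to $V_{n+1}=\mathcal A\mathcal T^mV_n$, with $\gamma^mh(m)^{1/p}$ in place of $\beta_p$. Under Munos's condition $\sum_m\gamma^mh(m)<\infty$, the factor tends to 1 as $m\to\infty$, for every $p$.

Another is to minimize the Bellman residual $\|f-\mathcal Tf\|_{p,\rho}$ over $\mathcal F$, which requires a model. By (9) below, this has factor $(1+\beta_p)/(1-\beta_p)$ whenever $\beta_p<1$. So for $h=1$, the power of $N$ in (8) is entirely the cost of the reduction (1) to supervised learning.

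## 7 Conclusion

Under Hypothesis H, the power losses match every other learner in the worst case, in the constant of case (i) and in the exponent of case (ii). The best exponent depends on $\gamma$ and $h$ as well as on the norm of interest. Beyond $\gamma^*(h)$, no choice of learner makes the reduction consistent for all linear classes.

We leave open the single value $\gamma=\gamma^*(h)$, the $o(1)$ term in (8), and operators that are random or change with $n$.

## A Appendix: proofs

### A.1 Upper bounds

**Proof of Lemma 1.**

1. The two factors in (4) are the $L_p$ and $L_q$-norms of the vector $(a,1-a)$ for the weights $(1/a,1/(1-a))$. By Hölder's inequality each is log-convex in $1/p$, and their product exceeds 1 when $a\ne1/2$ and $p\ne2$. Hence $\log C_p$ is convex, and $C_p>1$ for $p\ne2$. Continuity follows from convexity and the limits at the endpoints.

   The logarithm of the product, as a function of $1/p$, vanishes at $1/2$ and is symmetric about it. Its second derivative on $[1/3,2/3]$ is bounded uniformly in $a$, because $a^{1/2}|\log a|^i$ is bounded for $i\le2$ and the sums in (4) are at least $1/2$. This gives the expansion.

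2. If $\mathbb E\xi=1$, then $\|\xi\|_q\ge1$ and $\|\xi-1\|_q\le C_p\|\xi\|_q$. This gives the lower bound. The function $k_p$ is concave and finite on $(0,1/C_p)$, so it is continuous there.

   Let $p\ne2$ and $0<\epsilon<C_p-1$. Choose $\xi\ne0$ with $\|\xi-\mathbb E\xi\|_q\ge(C_p-\epsilon)\|\xi\|_q$. By the triangle inequality, $|\mathbb E\xi|\ge(C_p-1-\epsilon)\|\xi\|_q$. Normalizing to $\mathbb E\xi=1$ gives $k_p(1/C_p)\le\epsilon/(C_p-1-\epsilon)$. Let $\epsilon\to0$ and note that $k_p$ is nonincreasing. The case $p=2$ follows from part 3.

3. We have $k_2(\beta)=\inf_{v\ge0}(\sqrt{1+v^2}-\beta v)=\sqrt{1-\beta^2}$.

   For $q=1$, take $\xi=1/\epsilon$ with probability $\epsilon$, and $\xi=0$ otherwise. For $q=\infty$, take $\xi=\pm1/(1-2\epsilon)$, negative with probability $\epsilon$. In both cases $\|\xi\|_q\to1$ and $\|\xi-1\|_q\to2$, which matches the bound of part 2. □

**Proof of Lemma 2.** Put $z=u-v$ and $e=V-v$, so that $\|e-z\|<\beta\|e\|$. Since $\beta<1$, we have $z\neq0$. Use the pairing weighted by $\rho$.

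By optimality of $v$, there is $j$ with $\|j\|_{q,\rho}=1$, $\langle j,z\rangle=\|z\|$, and $\langle j,f-v\rangle\le0$ for all $f\in\mathcal F$. Thus $\langle j,e\rangle\le\langle j,V-f\rangle\le\|V-f\|$. It remains to prove that $\langle j,e\rangle\ge k_p(\beta)\|e\|$.

For $p=1$ or $\infty$,

$$\langle j,e\rangle=\|z\|+\langle j,e-z\rangle\ge\|e\|-2\|e-z\|\ge(1-2\beta)\|e\|.$$

For $1<p<\infty$, scale $z$ and $e$ so that $\|z\|=1$. Then $j=\operatorname{sgn}(z)|z|^{p-1}$. The required inequality involves only $z$ and $e$, so by continuity we may assume that $z$ has no zero entry.

Consider $\eta=e/z$ under the probability $\rho|z|^p$. We have $\mathbb E\eta=\langle j,e\rangle$, $\|\eta\|_p=\|e\|$ and $\|\eta-1\|_p<\beta\|\eta\|_p$. Let $\psi=\operatorname{sgn}(\eta)|\eta|^{p-1}$. Then

$$\mathbb E\psi=\mathbb E[\psi\eta]-\mathbb E[\psi(\eta-1)]\ge(1-\beta)\|\psi\|_q\|\eta\|_p>0.$$

With $\xi=\psi/\mathbb E\psi$ we conclude that

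$$\mathbb E\eta=\mathbb E[\xi\eta]-\mathbb E[(\xi-1)(\eta-1)]\ge\big(\|\xi\|_q-\beta\|\xi-1\|_q\big)\|\eta\|_p\ge k_p(\beta)\|e\|.\quad\square$$

**Proof of Theorem 1.** Given $V$ and $V'$, let $\pi$ maximize $P^\pi|V-V'|$ at each state. Then $|\mathcal TV-\mathcal TV'|\le\gamma P^\pi|V-V'|$. Jensen's inequality and Hypothesis H give

$$\|\mathcal TV-\mathcal TV'\|_{p,\rho}\le\beta_p\|V-V'\|_{p,\rho}, \tag{9}$$

and the same holds for each $\mathcal T^\pi$.

Let $E_n=\|V^*-V_n\|_{p,\rho}$ and $\beta_p<\beta<1/C_p$. If $\beta_pE_n<\beta E_{n+1}$, then Lemma 2 applies with $u=\mathcal TV_n$ and $V=V^*$. So in all cases

$$E_{n+1}\le\max\Big\{\frac{\beta_p}{\beta}E_n,\ \frac{d_{p,\rho}(V^*,\mathcal F)}{k_p(\beta)}\Big\}.$$

Let $n\to\infty$ and then $\beta\downarrow\beta_p$ to obtain (7).

Finally, $V^*-V^{\pi_n}=(\mathcal TV^*-\mathcal TV_n)+(\mathcal T^{\pi_n}V_n-\mathcal T^{\pi_n}V^{\pi_n})$. Hence $\|V^*-V^{\pi_n}\|\le2\beta_pE_n+\beta_p\|V^*-V^{\pi_n}\|$. □

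### A.2 Lower bounds

**Proof of Lemma 3.** Given $\mathcal A$, take $V=\mathcal AU$ and the MDP of (6). Then $\mathcal{AT}V=V$, and $V\ne V^*$ because $\mathcal TV\ne V$. With $V_0=V$, inequality (3) forces $R\delta\ge1$. □

Below, $|\cdot|_p$ is the unnormalized $\ell_p$-norm. A real matrix $M$, possibly rectangular, is **admissible** if $\sum_j|M_{ij}|\le1$ for all $i$ and $\sum_i|M_{ij}|\le h$ for all $j$.

The construction turns inequalities between norms into a majorization by superposing scales. This idea comes from catalytic majorization (van Dam & Hayden, 2003; Aubrun & Nechita, 2008), where Turgut (2007) also uses positive polynomials. Lemma 5 is a simple one-variable relative of a theorem of Einsiedler et al. (2003).

We cite two classical results.

- **(M)** Let $c,c'\in\mathbb R^D$ be nonnegative and nonincreasing, with $\sum_{j\le l}c_j\le\sum_{j\le l}c'_j$ for all $l$. Then $c=Sc'$ for a nonnegative matrix $S$ whose row and column sums are at most 1 (Marshall & Olkin, 1979, Theorem 2.C.4).
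- **(P)** If a polynomial $Q$ is positive on $[0,1]$, then for all large $n$, $(1+w)^nQ(\frac w{1+w})$ is a polynomial in $w$ with nonnegative coefficients. This is Pólya's theorem in two variables (Hardy et al., 1952, Theorem 56).

**Lemma 4** *Let $b$ and $c$ be real vectors, possibly of different lengths. If $\sum_j(|c_j|-h\tau)_+\le\sum_i(|b_i|-\tau)_+$ for all $\tau\ge0$, then $c=M^\top b$ for an admissible $M$.*

**Proof.** Permutations and sign changes preserve admissibility, so assume that $b$ and $c$ are nonnegative and nonincreasing. Put $b(t)=b_{\lceil t\rceil}$ for $t>0$, extended by zero. Let $H_{ij}$ be the length of $(i-1,i]\cap((j-1)h,jh]$. Then $H$ is admissible, and $(H^\top b)_j=\int_{(j-1)h}^{jh}b$ is nonincreasing in $j$. With $\tau=b(lh)$,

$$\sum_{j\le l}c_j\le lh\tau+\sum_j(c_j-h\tau)_+\le lh\tau+\int_0^\infty(b-\tau)_+=\int_0^{lh}b.$$

By (M), $c=SH^\top b$, and $M=HS^\top$ is admissible. □

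**Lemma 5** *Let $S_1,\dots,S_r$ be real Laurent polynomials with $\max_lS_l(w)>0$ for all $w>0$. There are nonzero Laurent polynomials $Q_l$ with nonnegative integer coefficients such that $\sum_lQ_lS_l$ has nonnegative coefficients.*

**Proof.** We may ignore any $S_l$ that is zero. Let $i_l$ and $j_l$ be the lowest and highest degrees of $S_l$. Then $\tilde S_l=w^{-i_l}(1+w)^{i_l-j_l}S_l$ is a polynomial in $x=w/(1+w)$ that does not vanish at $x=0$ or $x=1$. Hence $\max_l\tilde S_l>0$ on all of $[0,1]$, and $\sum_l(\tilde S_l)_+\tilde S_l>0$ there.

Approximate each $(\tilde S_l)_+$ uniformly by a polynomial $\tilde Q_l$ with rational coefficients that is positive on $[0,1]$, closely enough that $\sum_l\tilde Q_l\tilde S_l>0$ on $[0,1]$. By (P), for large $n$, both

$$Q_l=w^{-i_l}(1+w)^{n+i_l-j_l}\tilde Q_l\qquad\text{and}\qquad\sum_lQ_lS_l=(1+w)^n\sum_l\tilde Q_l\tilde S_l$$

have nonnegative coefficients. Clear the denominators. □

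We now isolate the property of the vector $(1,1,1)$ used in Section 5.2. Partition $\{1,\dots,D\}$ into *cells*. Call a vector or a matrix *cellular* if its entries depend only on the cells of their indices.

A nonzero cellular vector $g\in\mathbb R^D$ is a **$\delta$-trap** if, for every cellular $z$, there is a cellular admissible $D\times D$ matrix $M$ such that

$$|g\cdot e|\le\delta\,|g|_q\,|e|_p,\qquad\text{where } e=(I-\gamma M)^{-1}z. \tag{10}$$

The inverse exists because the absolute row sums of $M$ are at most 1. A 1-trap always exists: take $D=1$ and $g=1$.

**Lemma 6** *Suppose there is a $\delta$-trap with $D$ coordinates and $K$ cells. Then for every $N\ge2D$, $\mathbb R^N$ has a $\delta$-deceptive subspace of dimension at most $2K$ that contains the constants.*

**Proof.** Take the states $(i,\pm)$ for $i\le D$, and $N-2D$ extra states. Each cell gives two cells of states, one per sign, and the extra states form one more. Write $u^o(i)=\frac12(u(i,+)-u(i,-))$. For $t\in\mathbb R^D$, let $\hat t$ equal $\pm t_i$ at $(i,\pm)$ and 0 on the extra states. Put

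$$\mathcal F=\{u\text{ cellular}:g\cdot u^o=0\},\qquad U=\hat g.$$

Given $V\in\mathcal F$, take $M$ from (10) for $z=(U-V)^o$. Let $a_i=1-\sum_j|M_{ij}|$ and $a'_j=h-\sum_i|M_{ij}|$, so that $\sum a_i\le\sum a'_j$. Define a chain $P$ as follows.

- From $(i,\pm)$, move to $(j,\pm\operatorname{sgn}M_{ij})$ with probability $|M_{ij}|$.
- With the remaining probability $a_i$, draw $j$ proportionally to $a'_j$ and draw a uniform sign.
- The extra states are absorbing.

The column sums of $P$ are at most $h$. Moreover $P$ preserves cellular vectors, and $(Pu)^o=Mu^o$.

Choose the rewards $U-\gamma PV$. Then $\mathcal TV=U$. The vector $V^*-V=(I-\gamma P)^{-1}(U-V)$ is cellular, and $(V^*-V)^o$ is the vector $e$ of (10).

By duality there is $t$ with $g\cdot t=g\cdot e$ and $|t|_p=|g\cdot e|/|g|_q$. Averaging $t$ over cells preserves $g\cdot t$ and does not increase its norm, so we may take $t$ cellular. Then $V^*-\hat t\in\mathcal F$, and

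$$d_p(V^*,\mathcal F)\le\delta\|\hat e\|_p\le\delta\|V^*-V\|_p. \tag{11}$$

□

Call $\xi\in\mathbb R^m$ a **pattern** if its mean is 1. We regard it as a random variable on $m$ equally likely points. By rational approximation of probabilities, the infimum in (5) may be taken over patterns. The next lemma is the core of the lower bounds.

**Lemma 7** *Let $0\le\theta<1$ and $1\le\sigma_1\le\sigma_0\le\sigma_2\le\infty$, with $\sigma_0<\infty$. Let $\Xi$ be a finite set of patterns such that, for each $\sigma\in[\sigma_1,\sigma_2]$, some $\xi\in\Xi$ satisfies*

$$(1-\theta)\|\xi\|_\sigma<\gamma h^{1-1/\sigma}\|\xi-1\|_\sigma. \tag{12}$$

*Put $\Delta=1/q-1/\sigma_0$. There is a constant $B$ such that, for every $L\ge1$, there is a $\delta_L$-trap with at most $B2^L$ coordinates and $BL$ cells, where*

$$\delta_L=\theta\max_{\xi\in\Xi}\|\xi\|_q+B\,\frac{\mathbf 1_{\sigma_1>1}\,2^{L\Delta}+\mathbf 1_{\sigma_2<\infty}}{\big|(1,2^\Delta,\dots,2^{(L-1)\Delta})\big|_q}. \tag{13}$$

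**Proof.** *Step 1: from patterns to polynomials.* Both sides of (12) are continuous in $1/\sigma$. By compactness, for a large integer $\ell$ and $\kappa=2^{1/(\ell\sigma_0)}$, the hypothesis still holds when the left side of (12) is multiplied by $\kappa^2$. Define

$$S_\xi(w)=\sum_iw^{\lfloor\log_\kappa|1-\xi_i|\rfloor}-h\sum_iw^{\left\lceil\log_\kappa\frac{(1-\theta)|\xi_i|}{\gamma h}\right\rceil},$$

omitting the terms that contain the logarithm of zero. For finite $\sigma\ge1$,

$$S_\xi(\kappa^\sigma)\ge\kappa^{-\sigma}\sum_i|1-\xi_i|^\sigma-h\kappa^\sigma\Big(\frac{1-\theta}{\gamma h}\Big)^\sigma\sum_i|\xi_i|^\sigma.$$

So at each finite $w\in[\kappa^{\sigma_1},\kappa^{\sigma_2}]$, some $S_\xi$ is positive.

For $\tau\ge0$, let $\Lambda_\tau$ be the linear form on Laurent polynomials with $\Lambda_\tau(w^j)=(\kappa^j-\tau)_+$. Let $\mathcal K$ be the convex cone of the $S$ with $\Lambda_\tau(S)\ge0$ for all $\tau\ge0$. It has three properties.

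- It contains every Laurent polynomial with nonnegative coefficients.
- It is stable under multiplication by such polynomials, since $\Lambda_\tau(w^jS)=\kappa^j\Lambda_{\tau\kappa^{-j}}(S)$.
- It contains $1-\kappa/w$, since $(1-\tau)_+\ge(1-\kappa\tau)_+$.

*Step 2: superposing scales.* Let $E(w)=2w^{-\ell}-1$. It is positive for $w<\kappa^{\sigma_0}$ and negative for $w>\kappa^{\sigma_0}$. We enlarge the family $(S_\xi)$ so that some member is positive at every $w>0$.

- To cover $w<\kappa^{\sigma_1}$, add $\kappa/w-1$ if $\sigma_1=1$, and add $E$ otherwise.
- To cover $w>\kappa^{\sigma_2}$, add $-E$ if $\sigma_2<\infty$.

Apply Lemma 5. Since $1-\kappa/w\in\mathcal K$, any term in $\kappa/w-1$ can be cancelled, and we get

$$\sum_\xi Q_\xi S_\xi+(Q'-Q'')E\in\mathcal K.$$

All the $Q$'s have nonnegative integer coefficients, and the $Q_\xi$ are nonzero. Moreover $Q'=0$ if $\sigma_1=1$, and $Q''=0$ if $\sigma_2=\infty$.

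Multiply by $G=\sum_{i=0}^{L-1}2^iw^{-\ell i}$. Since $GE=2^Lw^{-\ell L}-1$, adding $Q'+2^Lw^{-\ell L}Q''$ gives

$$\sum_\xi GQ_\xi S_\xi+Y\in\mathcal K,\qquad Y=2^Lw^{-\ell L}Q'+Q''. \tag{14}$$

*Step 3: the vectors.* For each $\xi\in\Xi$, of length $m$, and each term $\nu w^j$ of $GQ_\xi$, create $m$ cells of $\nu$ coordinates each. Call these $m$ cells a *block*. On the $i$-th cell of the block, set

$$g=\kappa^j,\qquad c=\kappa^j\xi_i,\qquad b=g-c.$$

There are $O(L)$ cells and $O(2^L)$ coordinates. Let $d$ be a separate vector with $\nu$ entries equal to $\kappa^j$ for each term $\nu w^j$ of $Y$.

Apply $\Lambda_\tau$ to (14). The positive terms of $S_\xi$ were rounded down and the negative ones up, so

$$\sum_i\Big(\frac{1-\theta}\gamma|c_i|-h\tau\Big)_+\le\sum_i(|b_i|-\tau)_++\sum_i(d_i-\tau)_+\qquad\text{for all }\tau\ge0. \tag{15}$$

We record three estimates, with constants independent of $L$.

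- $|c|_q\le|g|_q\max_\xi\|\xi\|_q$.
- $|d|_q=O(\mathbf 1_{\sigma_1>1}2^{L\Delta}+\mathbf 1_{\sigma_2<\infty})$, because $\kappa^{-\ell}=2^{-1/\sigma_0}$.
- If $w^{j_0}$ occurs in some $Q_\xi$, then for each $0\le i<L$ the vector $g$ has at least $2^i$ entries equal to $\kappa^{j_0}2^{-i/\sigma_0}$. Hence $|g|_q\ge\kappa^{j_0}|(2^{i\Delta})_{0\le i<L}|_q$.

So for a suitable $B$, we have $\theta|c|_q+h|d|_q\le\delta_L|g|_q$.

*Step 4: $g$ is a trap.* Let $z$ be cellular. Changing its sign if necessary, assume that $g\cdot z\ge0$.

In each block we may permute the entries of the pattern. This changes neither $g$, nor $|c|_q$, nor (15). Since patterns have mean 1, the average of $b$ over all these permutations is zero. We can therefore choose them so that $b\cdot z\le0$.

By (15) and Lemma 4, applied to the concatenation of $b$ and $d$, there are admissible $M_0$ and $M_1$ with

$$-\frac{1-\theta}\gamma\,c=M_0^\top b+M_1^\top d.$$

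Let $\Pi$ be the matrix that averages over cells, and let $M=\Pi M_0\Pi$. This matrix is cellular and admissible. Since $\Pi$ fixes $b$ and $c$,

$$(I-\gamma M^\top)b=g-g',\qquad g'=\theta c-\gamma\Pi M_1^\top d.$$

The $\ell_1$ and $\ell_\infty$ operator norms of $M_1^\top$ are at most $h$, and hence so is its $\ell_q$ operator norm. Thus $|g'|_q\le\delta_L|g|_q$. For $e=(I-\gamma M)^{-1}z$ we get

$$g\cdot e=b\cdot z+g'\cdot e\le\delta_L|g|_q|e|_p.$$

If $g\cdot e\ge0$, this is (10). Otherwise, the continuous function $t\mapsto g\cdot(I-\gamma tM)^{-1}z$ is nonnegative at 0 and negative at 1. It vanishes at some $t\in[0,1)$, and then $tM$ satisfies (10). □

**Proof of Theorem 2.** The upper bound in (i) is Theorem 1. For (ii), use $L_s$ regression with $s\in W$. The inequalities

$$\|u\|_p\le N^{(1/s-1/p)_+}\|u\|_s,\qquad\|u\|_s\le N^{(1/p-1/s)_+}\|u\|_p$$

give $R_N(p)\le N^{|1/p-1/s|}/k_s(\beta_s)$. Hence $R_N(p)\le N^{\alpha+o(1)}$.

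For each lower bound we apply Lemma 7, with the largest $L$ such that $2B2^L\le N$. Lemmas 6 and 3 then give $R_N(p)\ge1/\delta_L$, with a subspace of dimension $O(\log N)$. The 1-trap gives $R_N(p)\ge1$ for $N\ge2$.

*The constant.* Let $\max(k_p(\beta_p),0)<k'<1$. Choose a pattern $\xi$ with $\|\xi\|_q-\beta_p\|\xi-1\|_q<k'$. Put $\Xi=\{\xi\}$ and $\theta=k'/\|\xi\|_q$. Then (12) holds at $\sigma=q$.

- If $q<\infty$, take $\sigma_1=\sigma_0=\sigma_2=q$. Then $\delta_L=k'+O(L^{-1/q})$.
- If $q=\infty$, then (12) holds on some interval $[\sigma_0,\infty]$ with $\sigma_0$ finite. Take $\sigma_1=\sigma_0$ and $\sigma_2=\infty$. Then $\delta_L=k'+O(2^{-L/\sigma_0})$.

Thus $\liminf_NR_N(p)\ge1/k'$, which proves (i). By Lemma 1, it also shows that $R_N(p)\to\infty$ when $p\notin W$. This completes (ii) when $\alpha=0$.

*Patterns for $\theta=0$.* Suppose that $\beta_sC_s>1$, and let $\sigma$ be conjugate to $s$. Since $C_\sigma=C_s$, some two-valued variable satisfies $\|\xi\|_\sigma<\beta_s\|\xi-\mathbb E\xi\|_\sigma$. Perturb it to have rational probabilities and nonzero mean, and divide by the mean. This gives a pattern satisfying (12) with $\theta=0$, at $\sigma$ and in a neighborhood of $\sigma$. By compactness, finitely many patterns serve any closed interval of exponents on which $\beta_sC_s>1$.

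*The exponent.* Let $\alpha>0$. Choose $1/s_0$ strictly between $1/p$ and the nearest endpoint of $\{1/s:s\in W\}$. The function $\log(\beta_sC_s)$ is convex in $1/s$ and is negative exactly on $W$. It is therefore positive at $s_0$ and on the whole side of $s_0$ that contains $p$.

Let $\sigma_0$ be conjugate to $s_0$, and take $\theta=0$.

- If $p<s_0$, take $[\sigma_1,\sigma_2]=[\sigma_0,\infty]$. Then $\Delta<0$, and (13) gives $\delta_L\le B2^{L\Delta}$.
- If $p>s_0$, take $[\sigma_1,\sigma_2]=[1,\sigma_0]$. Then $\Delta>0$, and (13) gives $\delta_L\le B2^{-(L-1)\Delta}$.

In both cases $\delta_L=O(N^{-|\Delta|})$, and $|\Delta|=|1/p-1/s_0|$ can be taken arbitrarily close to $\alpha$. This proves (ii).

*Inconsistency.* If $\gamma>\gamma^*(h)$, then $\beta_sC_s>1$ for every $s$. Take $\theta=0$ and $[\sigma_1,\sigma_2]=[1,\infty]$. Then $\delta_L=0$, so (6) gives $V^*\in\mathcal F$. The proof of Lemma 3 gives the fixed point $V\neq V^*$. □

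**Proof of Theorem 3.** The upper bounds follow from the last statement of Theorem 1 and the same comparison of norms.

For the lower bounds, fix a small $\epsilon>0$ and put

$$\gamma'=\frac{\gamma(1-\epsilon)}{1-\gamma\epsilon},\qquad h'=h-2\epsilon\ge1.$$

Take a $\delta$-trap for the parameters $(\gamma',h')$, and the corresponding $\mathcal F$ and $U$ from Lemma 6. Given $\mathcal A$, let $V=\mathcal AU$, and let $P$ be the chain of that lemma. Set

$$P_1=(1-\epsilon)P+\epsilon I,\qquad u=(I-\gamma P_1)^{-1}(U-V),\qquad e=u^o.$$

Since $I-\gamma P_1=(1-\gamma\epsilon)(I-\gamma'P)$, inequality (11) gives $d_p(u,\mathcal F)\le\delta\|\hat e\|_p$. Also $e\ne0$, because $(U-V)^o\ne0$.

Let $J$ send both states $(i,\pm)$ to one of them where $u$ is smallest, and let it fix the extra states. Put $P_2=(1-\epsilon)P+\epsilon J$. Consider the MDP in which action $a\in\{1,2\}$ has transitions $P_a$ and rewards $U-\gamma P_aV$. Under every policy the column sums are at most $(1-\epsilon)h'+2\epsilon\le h$.

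Both actions back $V$ up to $U$. So $V$ is a fixed point of AVI, and $\pi\equiv2$ is greedy w.r.t. $V$. Since $P_2u\le P_1u$, we have $V^*=V+u$, and

$$V^*-V^\pi=\gamma(I-\gamma P_2)^{-1}(P_1-P_2)u\ \ge\ \gamma\epsilon(u-Ju)=2\gamma\epsilon\,(\hat e)_+.$$

Hence $\|V^*-V^\pi\|_p\ge\gamma\epsilon\|\hat e\|_p>0$, and $R_N^{\rm pol}(p)\ge\gamma\epsilon/\delta$.

The inequalities (12) used in the proof of Theorem 2 are strict on a compact interval. They therefore remain true for $(\gamma',h')$ when $\epsilon$ is small, with $\epsilon$ independent of $N$. This gives the lower bounds in (iii), and in (ii) when $\alpha>0$. When $\alpha=0$, the 1-trap suffices. □
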